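\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Input Sparsity Time $p$-Norm Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\Rbb^{n\times d}$ with $n\ge d$. Ghadiri, Peng and Vempala showed that $\min_{Cx=v}\norm{Ax-b}_p^p$ for $1<p\le2$, and $\min_{A^\top z=v}\norm{z}_q^q$ for $q\ge 2$, can be solved to high accuracy in time $\Otil_p(\nnz(A)+d^4)$. Their proof and its later improvements sparsify a smoothed $p$-norm, call a separate solver on the sparsifier, and repeat this within iterative refinement. We give a short proof that needs none of these three steps. We keep an interval around each residual that contains its optimal value. The intervals define an ellipsoid, stochastic gradient descent in this ellipsoid reduces the error, and the widths of the ellipsoid give the next intervals. The algorithm takes $\Otil_p(\nnz(A)+d^3)$ arithmetic operations, and its analysis quotes only two standard facts about sketching the Euclidean norm. We also verify the bound $\Otil_p(\nnz(A)+d^4)$ in bit operations.
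\end{abstract}

\tableofcontents

\section{Introduction}

We study two mutually dual regression problems on a tall matrix $A\in\Rbb^{n\times d}$, with further data $b\in\Rbb^n$, $C\in\Rbb^{d\times d}$ and $v\in\Rbb^d$.
\begin{enumerate}
\item[(P1)] $\min_{Cx=v}\norm{Ax-b}_p^p$, where $1<p\le 2$.
\item[(P2)] $\min_{A^\top z=v}\norm{z}_q^q$, where $2\le q<\infty$. Here we put $p=q/(q-1)$.
\end{enumerate}
The constraints are assumed to be feasible. An \emph{$\epsilon$-solution} is a feasible point whose value is at most $1+\epsilon$ times the minimum. An algorithm has \emph{high accuracy} if its running time is polylogarithmic in $1/\epsilon$.

For least squares, sketching gives high accuracy in time $\Otil(\nnz(A)+d^\omega)$, where $\nnz(A)$ counts the nonzero entries and $\omega$ is the matrix multiplication exponent \cite{CW13,NN13}. Bubeck, Cohen, Lee and Li \cite{BCLL18} treated every $p>1$, with an exponent of $d$ that diverges as $p\to1$. Ghadiri, Peng and Vempala \cite{GPV21} were the first to obtain an exponent independent of $p$. They use the iterative refinement of \cite{AKPS19} to pass to a smoothed $p$-norm $\gamma_p$, prove that $\gamma_p$ is preserved by a sample of $\Otil(d^3)$ rows, and run an existing solver on the sample. The sample size was reduced to $\Otil(d^{4-2\sqrt2})$ by Musco, Musco, Woodruff and Yasuda \cite{MMWY22}, and to $\Otil(d)$ by Jambulapati, Lee, Liu and Sidford \cite{JLLS24}.

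In these three works, one sample has to approximate a non-homogeneous function at a continuum of points and over many scales. This calls for nets or chaining, and the sampled problem must still be solved afterwards. We show that the regression theorem can be proved without any such sample.

\subsection{Results}

The theorem we reprove is the main input sparsity result of \cite{GPV21}.

\begin{theorem}[Input sparsity time $p$-norm, Ghadiri--Peng--Vempala {\cite[Theorem 7]{GPV21}}]\label{thm:gpv}
With high probability, an $\epsilon$-solution of (P1) or (P2) can be found in time $\Otil_p(\nnz(A)+d^4)$.
\end{theorem}

Our argument gives a somewhat stronger statement, with no assumption on ranks or condition numbers.

\begin{theorem}[Arithmetic complexity]\label{thm:main}
Let $0<\epsilon,\zeta\le1/2$. With probability at least $1-\zeta$, an $\epsilon$-solution of (P1) can be found in
\[
\Otil\left(\nnz(A)+\frac{d^3}{(p-1)^2}\right)
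\]
operations, and an $\epsilon$-solution of (P2) in $\Otil_p(\nnz(A)+d^3)$ operations.
\end{theorem}

Running times in \cite{GPV21} are meant as bit complexities, for full-rank $A$ and with logarithmic factors in the condition number suppressed. The next statement covers that reading of Theorem~\ref{thm:gpv}. Fixed-point inputs reduce to integer inputs by scaling.

\begin{theorem}[Bit complexity]\label{thm:bits}
Fix a rational $p\in(1,2]$. Suppose that the input entries are $L$-bit integers and that $A$ has full column rank and condition number at most $\kappa$. With probability at least $1-\zeta$, a rational $\epsilon$-solution of (P1) or (P2) can be found in $\Otil_p(\nnz(A)+d^4)\cdot(L+\log\kappa)^{O(1)}$ bit operations.
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{llp{0.46\textwidth}}
\toprule
Source & Time, up to $\Otil_p$ & Ingredients beyond $2$-norm tools\\
\midrule
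\cite{BCLL18} & $\nnz(A)+d^\omega+d^{1+\frac{p}{2(p-1)}}$ & Smoothing, homotopy path, accelerated variance reduction\\
\cite{GPV21} & $\nnz(A)+d^4$ & Bucketing, recursive sampling, a net, iterative refinement, a solver for the sample\\
\cite{JLLS24} & $\nnz(A)+d^{\max\{\omega,7/3\}}$ & Multiscale weights, chaining, iterative refinement, a solver for the sample\\
Theorem~\ref{thm:main} & $\nnz(A)+d^3$ & Three scalar inequalities, projected stochastic gradient descent\\
\bottomrule
\end{tabular}
\caption{High-accuracy algorithms for tall $p$-norm regression with $1<p\le2$.}
\end{table}

\paragraph{Discussion of results.}
The contribution is the proof. The running time of \cite{JLLS24}, which uses fast matrix multiplication, remains better than ours. We bypass the sampling theorem of \cite{GPV21} and do not reprove it. The separate results of that paper based on sparse linear system solvers are not considered here. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:prelim} and~\ref{sec:main}. Section~\ref{sec:bits} concerns rounding and is needed only for Theorem~\ref{thm:bits}.

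\section{Technical Overview}

Let $r=Ax-b$ be the current residual, and suppose we know that each optimal residual $r_i^*$ is within $\rho_i$ of $r_i$. Since $p\le2$, the curvature of $|t|^p/p$ between these two values is at least $(p-1)w_i$, where
\[
w_i=(|r_i|+\rho_i)^{p-2}.
\]
If the current error is at most $(p-1)R^2/2$, the optimum therefore lies in the ellipsoid of radius $R$ around $x$ defined by $A^\top WA$, where $W=\operatorname{diag}(w)$. Let $\sigma_i$ bound the change of the $i$th residual over this ellipsoid. Leverage scores sum to at most $d$, so we can take $\sum_iw_i\sigma_i^2=O(dR^2)$.

We maintain the invariant $\sum_iw_i\rho_i^2=O(dR^2)$ and use it twice. First, it bounds the second moment of a stochastic gradient throughout the ellipsoid. As a result, $O(d/(p-1)^2)$ steps, each reading $d$ rows, divide the error bound by four. Second, the numbers $2\sigma_i$ are valid radii around the new residual, and the Cauchy--Schwarz inequality shows that they satisfy the invariant with $R/2$ in place of $R$. Each sample of rows is used at a single point, so its mean and variance are all we need to know.

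\paragraph{Sources of the ideas.}
The closest algorithm is that of \cite{BCLL18}. It also works in phases, confines the residual to a box, preconditions by the least curvature on the box, and takes mini-batch steps. Its box has a common width parameter for all rows, and its inner solver needs an upper bound on the curvature as well. We give each row its own width and use only a second moment. Preconditioned stochastic gradient descent with importance sampling was used for low-accuracy regression in \cite{YCRM16,DLS18}, and our gradient estimator has the control variate of Johnson and Zhang \cite{JZ13}. When $r=0$, our change of weights is, up to constants, one step of the Lewis weight iteration of Cohen and Peng \cite{CP15}, which \cite{JLLS24} extended to non-homogeneous losses. We never need its fixed point. Alternating between a region containing the optimum and a curvature bound on that region also appears in safe screening \cite{DSF21}. What we add is the invariant of Definition~\ref{def:enclosure}, which lets a single induction control both the weights and the error.

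\section{Preliminaries}\label{sec:prelim}

The rows of $A$ are $a_1^\top,\dots,a_n^\top$. We assume $\nnz(A)\ge n$; if there are zero rows, add $n$ to the running times. An unmarked norm is the Euclidean or operator norm, and $M^+$ is the pseudoinverse of $M$. For a positive vector $w$ we write $W=\operatorname{diag}(w)$ and $\norm{u}_w=\norm{W^{1/2}u}$. The notation $\Otil$ hides powers of $\log\frac{n}{\epsilon\zeta(p-1)}$, and $\Otil_p$ also hides factors depending only on $p$. Until Section~\ref{sec:bits}, real arithmetic, powers and uniform random draws have unit cost.

We quote two facts, both rescaled so that the lower constant is $1$.

\begin{lemma}[Sparse subspace embedding {\cite[Theorem 9]{NN13}}]\label{lem:embed}
In time $\Otil(n)$ one can draw a matrix $\Pi$ with $n$ columns, $\Otil(d)$ rows, $\Otil(1)$ nonzeros per column, all of the same magnitude, and $\norm{\Pi}\le\norm{\Pi}_F\le2\sqrt n$, with the following property. For any fixed subspace of $\Rbb^n$ of dimension at most $d+1$, with probability at least $1-\zeta$, all $u$ in the subspace satisfy $\norm{u}\le\norm{\Pi u}\le\frac32\norm{u}$.
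\end{lemma}

\begin{lemma}[Random projection \cite{Ach03}]\label{lem:jl}
Fix vectors $u_1,\dots,u_n$. A suitably scaled matrix $J$ of independent random signs with $O(\log(n/\zeta))$ rows satisfies $\norm{u_i}^2\le\norm{Ju_i}^2\le2\norm{u_i}^2$ for all $i$ with probability at least $1-\zeta$.
\end{lemma}

Together they give a preconditioner and leverage score estimates, in the manner of \cite{DMMW12,CW13}.

\begin{lemma}[Preconditioning]\label{lem:precond}
Given a positive $w\in\Rbb^n$ and a basis of a subspace $V\subseteq\Rbb^d$, one can compute in time $\Otil(\nnz(A)+d^3)$ a matrix $P$ with at most $d$ columns, all in $V$, and a probability vector $\pi\in\Rbb^n$, such that with probability at least $1-2\zeta$ we have $\range(AP)=AV$ and
\begin{equation}\label{eq:precond}
\norm{y}\le\norm{APy}_w\le2\norm{y}\quad\text{for all }y,
\qquad
w_i\norm{P^\top a_i}^2+\frac1n\le9d\,\pi_i\quad\text{for all }i.
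\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ embed the range of $W^{1/2}A$, and form $B=\Pi W^{1/2}A$. Apply Gram--Schmidt to the basis of $V$ with respect to the form $\langle Bx,Bx'\rangle$. Discard the vectors of length zero, which lie in $\ker A$, and scale the others to length $7/4$. These are the columns of $P$. Then $\range(AP)=AV$, and the singular values of $W^{1/2}AP$ lie in $[7/6,7/4]$.

Next form $JP^\top$ and compute $\tau_i=w_i\norm{JP^\top a_i}^2+1/n$ for all $i$, in time $\Otil(\nnz(A)+d^2)$. By Lemma~\ref{lem:jl}, $\tau_i\ge w_i\norm{P^\top a_i}^2+1/n$ and $\sum_i\tau_i\le2\norm{W^{1/2}AP}_F^2+1\le9d$. Take $\pi$ proportional to $\tau$.
\end{proof}

The only optimization tool is the classical bound for stochastic gradient descent; see, e.g., \cite{NJLS09}.

\begin{lemma}[Projected stochastic gradient descent]\label{lem:sgd}
Let $F$ be convex and differentiable, and let $\norm{y^*}\le R$. Start at $y_0=0$, and let $y_{t+1}$ be the projection of $y_t-\eta g_t$ onto the ball $\norm{y}\le R$. Suppose that, given the past, $g_t$ has mean $\nabla F(y_t)$ and $\Ebb\norm{g_t}^2\le G^2$. For $\eta=R/(G\sqrt T)$, the average $\bar y$ of $y_0,\dots,y_{T-1}$ satisfies $\Ebb F(\bar y)-F(y^*)\le RG/\sqrt T$.
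\end{lemma}

\begin{proof}
Projection does not increase the distance to $y^*$. By convexity,
\[
\Ebb\norm{y_{t+1}-y^*}^2\le\Ebb\norm{y_t-y^*}^2-2\eta\,\Ebb[F(y_t)-F(y^*)]+\eta^2G^2 .
\]
Summing over $t<T$ and using Jensen's inequality gives $\Ebb F(\bar y)-F(y^*)\le R^2/(2\eta T)+\eta G^2/2$.
\end{proof}

\section{Tall \texorpdfstring{$p$}{p}-Norm Regression via Enclosures}\label{sec:main}

Throughout this section we write
\[
\mu=p-1,\qquad h(t)=\frac{|t|^p}{p},\qquad \psi(t)=h'(t)=\operatorname{sign}(t)|t|^{\mu},\qquad f(x)=\frac1p\norm{Ax-b}_p^p,
\]
and we fix a minimizer $x^*$ of $f$ subject to $Cx=v$.

\begin{definition}\label{def:enclosure}
Let $x$ be feasible and let $\rho\in\Rbb^n$ be positive. Put $r=Ax-b$ and $w_i=(|r_i|+\rho_i)^{p-2}$. The pair $(x,\rho)$ is an \emph{$R$-enclosure} if
\begin{enumerate}
\item[(E1)] $f(x)-f(x^*)\le\mu R^2/2$,
\item[(E2)] $|a_i^\top(x-x^*)|\le\rho_i$ for all $i$,
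\item[(E3)] $\norm{\rho}_w\le60R\sqrt d$.
\end{enumerate}
\end{definition}

We will show that each round of the following algorithm turns an $R$-enclosure into an $(R/2)$-enclosure. No attempt is made to optimize constants.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1 -- Shrinking enclosures for (P1)}
\begin{enumerate}
\item Let $\Pi$ embed the range of $[A\ b]$, and let $x$ minimize $\norm{\Pi(Ax-b)}$ subject to $Cx=v$. If $Ax=b$, return $x$. Otherwise scale $b,v,x$ by a common factor so that $\norm{Ax-b}_p=1$.
\item Set $R=\sqrt{2n/\mu}$, and $\rho_i=2$ for all $i$.
\item While $R^2>\epsilon/(4n)$:
\begin{enumerate}
\item Set $r=Ax-b$ and $w_i=(|r_i|+\rho_i)^{p-2}$.
\item Get $P,\pi$ from Lemma~\ref{lem:precond} with $V=\ker C$, and set $\sigma_i=3R\sqrt{d\pi_i/w_i}$.
\item Get $y$ by stochastic gradient descent on $F(y)=f(x+Py)$ over $\norm{y}\le R$ (Lemma~\ref{lem:descent}).
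\item Replace $(x,\rho,R)$ by $(x+Py,\ 2\sigma,\ R/2)$.
\end{enumerate}
\item Undo the scaling and return $x$.
\end{enumerate}
\end{minipage}}

\subsection{Locating the optimum}

The next lemma collects what we need about the function $h$.

\begin{lemma}\label{lem:scalar}
Let $r,s\in\Rbb$ and $\rho,\sigma>0$ with $|s|\le\rho$, and put $w=(|r|+\rho)^{p-2}$. Then
\begin{enumerate}
\item[(a)] $h(r)\ge h(r+s)-s\,\psi(r+s)+\frac\mu2ws^2$,
\item[(b)] $|\psi(r+s)-\psi(r)|\le4\rho(|r|+\rho)^{p-2}$,
\item[(c)] $\sigma(|r|+\sigma)^{p-2}\le w(\rho+\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi$ is continuous, and $\psi'(t)=\mu|t|^{p-2}\ge\mu w$ for $0<|t|\le|r|+\rho$. So $h(t)-\frac\mu2wt^2$ is convex for $|t|\le|r|+\rho$, and (a) is its tangent inequality at $r+s$.

(b) By symmetry and homogeneity, assume $r\ge0$ and $r+\rho=1$. If $\rho\ge1/2$, the left side is at most $2\le4\rho$. Otherwise $r>1/2>|s|$. Since $|u^\mu-1|\le|u-1|$ for $u\ge0$, the left side is then $r^\mu|(1+s/r)^\mu-1|\le|s|/r\le2\rho$.

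(c) The left side equals $\frac{\sigma}{|r|+\sigma}(|r|+\sigma)^\mu$, so it increases with $\sigma$. Hence it is at most $(\rho+\sigma)(|r|+\rho+\sigma)^{p-2}\le w(\rho+\sigma)$.
\end{proof}

Suppose $x$ is feasible and (E2) holds. Sum part (a) over the rows, with $s=a_i^\top(x^*-x)$. The linear terms add up to $\nabla f(x^*)^\top(x-x^*)=0$, and we obtain
\begin{equation}\label{eq:growth}
\frac\mu2\norm{A(x-x^*)}_w^2\le f(x)-f(x^*).
\end{equation}

In the next three lemmas, $(x,\rho)$ is an $R$-enclosure, the objects $r,w,P,\pi,\sigma,F$ are those of Step 3, and the conclusions of Lemma~\ref{lem:precond} hold. The definition of $\sigma$ and (E3) give
\begin{equation}\label{eq:sizes}
\norm{\sigma}_w=3R\sqrt d,\qquad\norm{\rho+\sigma}_w\le63R\sqrt d.
\end{equation}

\begin{lemma}\label{lem:locate}
There is a $y^*$ with $\norm{y^*}\le R$ and $APy^*=A(x^*-x)$. It is a global minimizer of $F$, with $F(y^*)=f(x^*)$. Moreover, $|a_i^\top Py|\le\sigma_i$ for all $i$ whenever $\norm{y}\le R$.
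\end{lemma}

\begin{proof}
Since $x^*-x\in V$ and $\range(AP)=AV$, some $y^*$ has $APy^*=A(x^*-x)$. It minimizes $F$ because every $x+Py$ is feasible. By \eqref{eq:precond}, \eqref{eq:growth} and (E1), $\norm{y^*}\le\norm{A(x^*-x)}_w\le R$. Finally, $|a_i^\top Py|\le R\norm{P^\top a_i}\le\sigma_i$ by \eqref{eq:precond}.
\end{proof}

\subsection{Bounding the second moment of the gradient}

\begin{lemma}\label{lem:descent}
In time $\Otil(\nnz(A)+d^3/\mu^2)$ one can find a $y$ with $\norm{y}\le R$ such that $F(y)-F(y^*)\le\mu R^2/8$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Compute $\nabla F(0)$ once. For $\norm{y}\le R$, let $c_i=\psi(r_i+a_i^\top Py)-\psi(r_i)$, so that $\nabla F(y)-\nabla F(0)=P^\top A^\top c$. Draw $i_1,\dots,i_d$ independently from $\pi$ and put
\[
g=\nabla F(0)+\frac1d\,P^\top\sum_{j=1}^d\frac{c_{i_j}}{\pi_{i_j}}\,a_{i_j}.
\]
Then $\Ebb g=\nabla F(y)$. By Lemma~\ref{lem:locate}, we may apply Lemma~\ref{lem:scalar}(b) with radius $\sigma_i$. Together with part (c), this gives $|c_i|\le4w_i(\rho_i+\sigma_i)$. Hence, by \eqref{eq:sizes},
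\[
\norm{W^{-1/2}c}\le K:=252R\sqrt d .
\]
Since $\norm{W^{1/2}AP}\le2$, we get $\norm{\nabla F(y)-\nabla F(0)}\le2K$ on the whole ball. The ball contains $y^*$, where the gradient vanishes, so $\norm{\nabla F(y)}\le4K$. By independence and \eqref{eq:precond},
\[
\Ebb\norm{g}^2\le\norm{\nabla F(y)}^2+\frac1d\sum_i\frac{c_i^2\norm{P^\top a_i}^2}{\pi_i}
\le16K^2+9\sum_i\frac{c_i^2}{w_i}\le25K^2 .
\]

Apply Lemma~\ref{lem:sgd} with $G=5K$ and fresh indices at each step. After $T=O(d/\mu^2)$ steps, the expected error is at most $1260R^2\sqrt{d/T}\le\mu R^2/16$. The error is nonnegative, so by Markov's inequality it is at most $\mu R^2/8$ with probability at least $1/2$. Make $\lceil\log_2(1/\zeta)\rceil$ independent runs and keep the output with the least value of $F$.

A step draws $d$ indices by binary search in the partial sums of $\pi$, computes $Py$, reads $d$ rows of $A$, and multiplies one vector by $P^\top$. This costs $\Otil(d^2)$. Computing $\nabla F(0)$ or a value of $F$ costs $O(\nnz(A)+d^2)$.
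\end{proof}

\subsection{Shrinking the enclosure}

\begin{lemma}\label{lem:shrink}
If $\norm{y}\le R$ and $F(y)-F(y^*)\le\mu R^2/8$, then $(x+Py,2\sigma)$ is an $(R/2)$-enclosure.
\end{lemma}

\begin{proof}
Condition (E1) is the hypothesis. Condition (E2) holds because $|a_i^\top Py-a_i^\top Py^*|\le2\sigma_i$ by Lemma~\ref{lem:locate}. For (E3), let $r'$ and $w'$ be the new residual and weights. Since $|r_i'-r_i|\le\sigma_i$, we have $|r_i'|+2\sigma_i\ge|r_i|+\sigma_i$. Lemma~\ref{lem:scalar}(c) then gives $w_i'\sigma_i\le w_i(\rho_i+\sigma_i)$. By Cauchy--Schwarz and \eqref{eq:sizes},
\[
\norm{2\sigma}_{w'}^2\le4\sum_iw_i\sigma_i(\rho_i+\sigma_i)\le4\norm{\sigma}_w\norm{\rho+\sigma}_w\le756\,dR^2<\Big(60\cdot\frac R2\cdot\sqrt d\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for (P1)]
Algorithm 1 makes $O(\log\frac{n}{\mu\epsilon})$ rounds. Each randomized call uses fresh randomness, and we divide $\zeta$ among the calls and assume that all succeed. Step 1 and a basis of $\ker C$ cost $\Otil(\nnz(A)+d^3)$. The running time now follows from Lemmas~\ref{lem:precond} and~\ref{lem:descent}.

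The starting point satisfies
\[
1=\norm{Ax-b}_p\le\sqrt n\,\norm{\Pi(Ax-b)}\le\sqrt n\,\norm{\Pi(Ax^*-b)}\le2\sqrt n\,\norm{Ax^*-b}_p,
\]
so the optimal value of (P1) is at least $1/(4n)$. Step 2 gives an $R$-enclosure. Indeed, $f(x)\le1$ gives (E1). All entries of $Ax-b$ and $Ax^*-b$ lie in $[-1,1]$, which gives (E2). Also $w_i\le1$, so $\norm{\rho}_w\le2\sqrt n$, which gives (E3).

By Lemma~\ref{lem:shrink}, the pair $(x,\rho)$ is an $R$-enclosure after every round. At the end, (E1) shows that $\norm{Ax-b}_p^p$ exceeds the optimal value by at most $p\mu R^2/2\le R^2\le\epsilon/(4n)$.
\end{proof}

\subsection{Solving the dual problem}\label{sec:dual}

Passing from (P1) to (P2) is a standard use of duality \cite{AKPS19,JLLS24}. We give the details, in a form that satisfies the constraints exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main} for (P2)]
If $v=0$, return $0$. Otherwise compute a $\delta$-solution $x$ of $\min_{v^\top x=1}\norm{Ax}_p^p$, an instance of (P1), with $\delta\le1/2$ chosen below. Let $\Pi$ embed the range of $A$, so that $M:=A^\top\Pi^\top\Pi A\succeq A^\top A$. With $\psi$ acting entrywise, compute
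\begin{equation}\label{eq:dual}
z=\frac{\psi(Ax)}{\norm{Ax}_p^p},\qquad\tilde z=z+\Pi^\top\Pi AM^+(v-A^\top z),
\end{equation}
and return $\tilde z$. This takes $\Otil(\nnz(A)+d^3)$ more operations. Since $v\in\range(A^\top)=\range(M)$, the constraint $v^\top x=1$ forces $Ax\ne0$, and $A^\top\tilde z=v$.

Multiplying $A$ by a positive scalar divides $\tilde z$ and the feasible set of (P2) by that scalar. So for the analysis we may assume $\norm{Ax^*}_p=1$. Put $z^*=\psi(Ax^*)$, which has $\norm{z^*}_q=1$. Optimality of $x^*$ makes $A^\top z^*$ a multiple of $v$, and the inner product with $x^*$ shows that $A^\top z^*=v$. Every feasible $u$ has $1=u^\top Ax^*\le\norm{u}_q$ by H\"older's inequality. Thus the optimal value of (P2) is $1$.

The entries of $Ax$ and $Ax^*$ are bounded by $2$ and $1$ in absolute value. So \eqref{eq:growth} applies with $\rho_i=3$ and $w_i\ge1/5$, and gives $\norm{A(x-x^*)}^2\le10\delta/\mu$. Lemma~\ref{lem:scalar}(b) with $\rho=|s|$ gives $|\psi(r+s)-\psi(r)|\le4|s|^\mu$. As $1\le\norm{Ax}_p^p\le1+\delta$, we conclude that
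\[
\norm{z-z^*}_\infty\le\xi:=4(10\delta/\mu)^{\mu/2}+\delta .
\]
Now $\tilde z-z=\Pi^\top(\Pi AM^+A^\top)(z^*-z)$, and $\norm{\Pi AM^+A^\top}^2=\norm{AM^+A^\top}\le1$. Therefore
\[
\norm{\tilde z-z^*}_q\le\norm{\tilde z-z^*}\le(1+\norm{\Pi})\sqrt n\,\xi\le3n\xi .
\]
We can make this at most $\epsilon/(2q)$ with $\log(1/\delta)=O(q\log(qn/\epsilon))$. Then $\norm{\tilde z}_q^q\le e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\section{Implementing the algorithm in finite precision}\label{sec:bits}

The inequalities above have enough slack that the rounded iterates are still exact enclosures. Rounding errors therefore do not accumulate between rounds.

Let $\Gamma=2^Ln\kappa/(\epsilon\zeta)$. In this section $\Otil_p$ hides powers of $\log\Gamma$. Call a positive number \emph{moderate} if it and its reciprocal are at most $\Gamma^{O_p(1)}$, and call a fixed-point number \emph{short} if it has $O_p(\log\Gamma)$ bits. The singular values of $A$ lie in $[1/\kappa,2^Ln]$, so they are moderate. We take the scale factors of $\Pi$ and $J$ to be short.

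We use two classical facts. Fixed powers of short numbers can be evaluated to any moderate accuracy in $\Otil_p(1)$ bit operations \cite{Bre76}. Gaussian elimination and unnormalized Gram--Schmidt on short matrices with $\Otil_p(d)$ rows and columns can be done exactly with rationals of $\Otil_p(d)$ bits \cite{Edm67,LLL82}, and so in $\Otil_p(d^4)$ bit operations with fast integer arithmetic.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
\textbf{The starting point and the constraints.}
Compute the minimizer $x_0$ of Step 1 exactly, and write $r_0=Ax_0-b$. From $\Pi A$ and $\Pi b$, compute $\norm{\Pi r_0}^2$ exactly. If it is zero, return $x_0$. Otherwise it gives an integer $k$ with $1/8\le\sqrt n\,\norm{2^kr_0}\le1/2$. Apply Gram--Schmidt to the rows of $C$ followed by the standard basis. This yields a rational matrix $N$ whose columns are an orthogonal basis of $\ker C$, and we scale them to have lengths in $[1,2]$. It remains to minimize
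\[
\Phi(u)=\norm{2^kr_0+ANu}_p
\]
and return the exactly feasible point $x_0+2^{-k}Nu$. For short $u$, forming this point costs $\Otil_p(d^4)$.

The choice of $x_0$ gives $\Phi(u)\ge1/(12\sqrt n)$, and also $\Phi(u)\ge\norm{u}/\kappa-1$. Thus $\Phi(u)\ge(1+\norm{u})\Gamma^{-O(1)}$. Replacing $2^kr_0$ and $N$ by sufficiently accurate short approximations $\hat r$ and $\hat N$ therefore changes $\Phi(u)$ by a factor within $1\pm\epsilon/20$, for all $u$ at once.

To get $\hat r$, round $2^{k+\ell}x_0$ and $2^{k+\ell}b$ to integer vectors $\hat x$ and $\hat b$, for a large enough $\ell=O(\log\Gamma)$, and put $\hat r=2^{-\ell}(A\hat x-\hat b)$. The entries of $A\hat x-\hat b$ are less than $2^\ell$ in absolute value. So we need $\hat x$ and $\hat b$ only modulo $2^{\ell+1}$, and the pass over $A$ and $b$ costs $\Otil_p(\nnz(A))$.

We now run Steps 2 and 3 on $\norm{Ax+\hat r}_p^p$ over $V=\range(\hat N)$, starting from $x=0$. The initial residual has $p$-norm at most $1$, so Step 2 gives an enclosure. The optimal value is $\Omega(1/n)$, so $O(1)$ extra rounds give relative error $\epsilon/4$, which suffices. We store $x=\hat Nu$ and $P=\hat NQ$, and keep $u$, $Q$ and $\rho$ short.

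\textbf{The weights are moderate.}
The radius $R$ is always moderate, and (E1) gives $|r_i|\le\Gamma^{O_p(1)}$. If $\rho_i\ge|r_i|$, then $\rho_i^p\le2w_i\rho_i^2$, so (E3) gives $\rho_i\le\Gamma^{O_p(1)}$. For a lower bound, let $R_{\min}\le1$ be the final radius and put $\theta=(R_{\min}^2/n)^{1/p}$. Initially $\rho_i\ge\theta$. This persists, since \eqref{eq:precond} gives $\sigma_i^2\ge R^2/(nw_i)\ge\theta^p\theta^{2-p}$. Hence all $\rho_i$ and $w_i$ are moderate. So are the probabilities $\pi_i\ge1/(9dn)$ and the singular values of $W^{1/2}A\hat N$.

\textbf{Rounding within a round.}
The residual $r$ is computed exactly. In Lemma~\ref{lem:precond}, replace each $w_i$ by the square of a short number, chosen so that the square lies in $[w_i,1.01w_i]$. Orthogonalize exactly, and then normalize and round $Q$. With short $Q$ we can keep the singular values of $W^{1/2}AP$ in $[1,1.8]$. Then $\sum_i\tau_i\le2.02\cdot1.8^2d+1\le9d$, so \eqref{eq:precond} holds for the stored $P$ and $\pi$. The $\pi_i$ have a common denominator of $O_p(\log\Gamma)$ bits. We sample from them exactly by rejection, and charge any draw needing more than $O_p(\log\Gamma)$ trials to the failure probability. We round each $\sigma_i$ up by at most one percent. This changes $756$ to at most $765$ in Lemma~\ref{lem:shrink}, still below the required $900$.

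In Lemma~\ref{lem:sgd}, replace each new iterate by a short point of the ball within distance $\eta\mu R/128$ of the exact step from the current iterate. This accuracy is moderate and projection is $1$-Lipschitz, so a step still costs $\Otil_p(d^2)$. The squared distance to $y^*$ grows by at most $4R\cdot\eta\mu R/128$ per step, which adds $\mu R^2/64$ to the final bound. Take $T$ to be a power of two, between $16$ and $32$ times its earlier value. The expected error of a run is then at most $\mu R^2/32$, so with probability at least $1-\zeta$ some run has error at most $\mu R^2/16$. Evaluating $F$ to within $\mu R^2/32$ selects a run with error at most $\mu R^2/8$, as Lemma~\ref{lem:shrink} requires. The average $\bar y$ and the update $u\leftarrow u+Q\bar y$ are exact on a fixed short grid. This proves the theorem for (P1).

\textbf{The dual problem.}
In Section~\ref{sec:dual}, the number $\delta$ is moderate. So are $\norm{Ax}_p$ and $\norm{Ax^*}_p$, since they lie between $1/(\kappa\norm{v})$ and $2\norm{Av}_p/\norm{v}^2$. By rounding $x$ and using $|\psi(r+s)-\psi(r)|\le4|s|^\mu$, we can compute a short vector that approximates $z$ to any moderate accuracy. We use it in place of $z$, which at most doubles $\xi$.

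The exact correction in \eqref{eq:dual} might have $n$ long entries, so we choose a different $\Pi$. Apply Lemma~\ref{lem:precond} with unit weights and $V=\Rbb^d$, and draw $m=\lceil72d\ln(d/\zeta)\rceil$ indices from $\pi$. The sampled matrices $P^\top a_ia_i^\top P/\pi_i$ are independent and positive semidefinite, with norm at most $9d$ and mean at least $I$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tro12}, the average of $m$ such matrices is at least $I/2$, except with probability $de^{-m/(72d)}\le\zeta$.

Let $D$ be the diagonal $0/1$ matrix of the sampled indices. Since $P$ is invertible, $P^\top A^\top AP\preceq4I$ and $1/\pi_i\le9dn$, we get $A^\top A\preceq72dn\,A^\top DA$. Take $\Pi=9nD$. Then $M\succeq A^\top A$ and $\norm{\Pi}\le9n$. Section~\ref{sec:dual} used only the first property and a polynomial bound on $\norm{\Pi}$, so its analysis applies with a smaller moderate $\delta$. The correction now has at most $m$ nonzero entries, and we compute it exactly from one short $d\times d$ system in $\Otil_p(d^4)$ bit operations.
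\end{proof}

\end{document}
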